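# Minimax Limits of Low-rank Matrix Tracking with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix sensing, subspace prior information is often available because the matrix changes slowly. We study sequences of $n\times n$ matrices with rank at most a fixed $r$ and spectral norm at most $r^{-1/2}$. Their subspaces stay within an angle $\alpha$ of given priors and turn by at most $\theta$ per frame. Each frame is seen through $m$ Gaussian measurements with noise variance $\nu>0$. For $1/n\ll\theta\ll1$, long horizons and $m$ of order $nr\theta$, we find an explicit formula for the minimax risk of causal estimation under a logarithmic loss. It holds at every sampling rate for positive semidefinite matrices, and above an explicit rate for general matrices. When only the bound $\theta$ is known, there is a phase transition. Positive semidefinite matrices can be tracked with a smaller worst-case mean squared error than the zero estimate if and only if $\lim m/(nr\theta)>5\sqrt5(1+\nu)/(12\pi)$. For general matrices we locate the transition within 8%. The results are information-theoretic: we do not give an efficient optimal tracker.

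**Index Terms.** Matrix sensing, subspace prior information, subspace tracking, minimax risk.

## I. Introduction

Low-rank matrix recovery is used in channel estimation, sensor localization, seismic interpolation and collaborative filtering. In these applications one often has subspaces $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$, of dimension $r'\ge r$, that are close to the column and row spaces of the unknown matrix. Eftekhari, Yang and Wakin [2] analyze a weighted nuclear norm that exploits them. Daei, Amini and Haddadi [1] choose its weights from the principal angles.

We consider a whole sequence $X_1,\dots,X_T\in\mathbb R^{n\times n}$, observed through
$$y_{t,i}=\langle A_{t,i},X_t\rangle+\sqrt\nu\,\xi_{t,i},\qquad i=1,\dots,m.$$
The $\xi_{t,i}$ and the entries of the known matrices $A_{t,i}$ are independent standard Gaussians.

Call a sequence of $r$-dimensional subspaces *admissible* for a prior subspace if all its principal angles with the prior are at most $\alpha\in(0,\pi/2]$, and all principal angles between consecutive members are at most $\theta$. For $\alpha=\pi/2$ the prior is vacuous. We study two classes, indexed by the number $p$ of moving subspaces.

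- In $\mathcal X_1$, the matrices are positive semidefinite, and their ranges lie in a sequence admissible for $\widetilde{\mathcal U}$.
- In $\mathcal X_2$, the matrices are general. Their column and row spaces lie in sequences admissible for $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$.

In both classes $\|X_t\|\le r^{-1/2}$, so $\|X_t\|_F\le1$. Inside its subspaces, $X_t$ may be ill-conditioned and may change arbitrarily between frames.

A *tracker* is a possibly randomized rule that computes $\widehat X_t$ from frames $1,\dots,t$. The minimax risks are
$$\mathsf L_p=\inf_{\widehat X}\sup_{X\in\mathcal X_p}\frac1T\sum_t\mathbb E\log\Big(1+\frac{\|\widehat X_t-X_t\|_F^2}{\nu}\Big),\qquad \mathsf E_p=\inf_{\widehat X}\sup_{X\in\mathcal X_p}\frac1T\sum_t\mathbb E\|\widehat X_t-X_t\|_F^2 .$$
The first averages the error, together with the noise floor, on a decibel scale. Throughout, $r,\alpha,\nu$ are fixed, $n\to\infty$, and
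$$r\le r'=o(n),\quad \theta\to0,\quad n\theta\to\infty,\quad T\theta\to\infty,\quad \frac{m}{pnr\theta}\to\mu\in(0,\infty).\tag{1}$$

### A. Motivations and Conjectures

The authors of [1] expect that an accurate prior brings the number of measurements close to $r^2$. For exact recovery this is impossible, since any nonzero angle leaves order $nr$ degrees of freedom [2].

Most applications listed in [1], however, are dynamic. The prior then comes from earlier, imperfect estimates, and the goal is to keep the error small indefinitely. How many measurements per frame does this take? Is there a sharp threshold, as in the static problem?

### B. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Mutual information is $I(\cdot\,;\cdot)$, in nats, and the identity matrix is $\mathrm I$. For a function of frequency, $\int F$ abbreviates $\frac1{2\pi}\int_{\mathbb R}F(\omega)\,d\omega$.

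### C. Contributions

1. *Finding the exact minimax risk.* We compute $\lim\mathsf L_1$ for all parameters. The same formula bounds $\mathsf L_2$ from below, and is its limit when $\mu\ge(2\nu+\sin^2\alpha)/\sin^3\alpha$.
2. *Finding the tracking threshold.* For $\alpha=\pi/2$, we determine the critical rate for mean squared error exactly in $\mathcal X_1$, and within a factor $1.074$ in $\mathcal X_2$.
3. *Identifying the hardest motion.* Wherever the formula is exact, a random motion with an explicit band-limited spectrum is asymptotically least favorable.

### D. Intuition

A subspace needs about $1/\theta$ frames to turn through a fixed angle. In that time the tracker collects $m/\theta$ measurements about $pnr$ unknowns, and $\mu$ is the ratio of the two. Thus $m$ is a vanishing fraction of the degrees of freedom of one frame.

A measurement is quadratic in the subspace bases. It therefore says little about them until they are partly known. This feedback produces the threshold, and a prior with $\alpha<\pi/2$ removes it.

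### E. Applications

The class $\mathcal X_2$ models channel matrices whose gains fade quickly while a Doppler bound limits the rotation of their subspaces. The class $\mathcal X_1$ models moving projectors, covariance matrices, and Gram matrices of mobile sensors.

### F. Roadmap

Section II recalls known tools, and Section III states the results. Section IV reduces them to two propositions. Sections V–VII contain numerical values, related work and auxiliary lemmas. Proofs are in the Appendix.

## II. Preliminaries

### A. Aligned bases

For an admissible sequence, choose orthonormal bases $U_t\in\mathbb R^{n\times r}$ recursively so that $U_t^\top U_{t+1}$ is positive semidefinite. Its eigenvalues are the cosines of the principal angles. Hence $U_tv$ turns by at most $\theta$ per frame for every unit vector $v$, and $\|U_{t+1}-U_t\|\le\theta$.

We write $X_t=r^{-1/2}U_tC_tV_t^\top$ with a *core* $C_t$ satisfying $\|C_t\|\le1$. In $\mathcal X_1$, $V_t=U_t$ and $C_t\succeq0$.

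### B. Gaussian channels

We use the following facts [8]–[10]. They also hold conditionally on side information. Here $G$ is standard Gaussian noise.

- For a random vector $x$ with finite variance, $s\mapsto I(x;\sqrt s\,x+G)$ is concave, with derivative $\frac12\mathrm{mmse}(s)$. For bounded $x$, $\mathrm{mmse}'(s)=-\mathbb E\|\mathrm{Cov}(x\mid\text{data})\|_F^2$.
- For a bounded or Gaussian random matrix $O$, $I(O;O\Gamma^{1/2}+G)$ is concave and nondecreasing in $\Gamma\succeq0$, and smooth for $\Gamma\succ0$. Its gradient is $\frac12\mathbb E(O-\widehat O)^\top(O-\widehat O)$, where $\widehat O$ is the posterior mean. Independent observations add their matrices $\Gamma$.

### C. The matrix tensor product

**Theorem 1** ([7, Corollary 1]). *Let $(x_i,\zeta_i)$, $i\le n$, be independent copies of $(x,\zeta)$, where $x\in\mathbb R^d$ has finite fourth moments and $\Sigma=\mathbb Exx^\top$. Let $\mathbf X$ have rows $x_i$. For finitely many fixed matrices $M_l$, let $Y_l=n^{-1/2}\mathbf XM_l\mathbf X^\top+G_l$ with independent noises. Then $\frac2nI(\mathbf X;Y\mid\zeta_1,\dots,\zeta_n)$ converges to*
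$$\min_{0\preceq Q\preceq\Sigma}\ \sup_{\Gamma\succeq0}\Big\{2I(x;\Gamma^{1/2}x+G\mid\zeta)-\langle\Gamma,\Sigma-Q\rangle+\sum_l\mathrm{tr}\big(M_l^\top\Sigma M_l\Sigma-M_l^\top QM_lQ\big)\Big\}.$$

If $\Sigma-Q$ is the posterior error covariance at some $\Gamma$, concavity shows that the supremum is attained at that $\Gamma$. We use only the resulting upper bound.

## III. The Measurement Threshold for Successful Tracking

For $z>0$, put $f_z=(z+z^{-1})\arctan z-1$ and $g_z=\frac23-f_z/z^2$. Define
$$\omega_z=\frac{\sqrt{f_z/g_z}}{\sin\alpha},\qquad \gamma_z=\frac{\omega_zf_z}{\pi\sin^2\alpha},\qquad q_z=1-\frac{2z^2\sin^2\alpha}{3(1+z^2)f_z},$$
$$u_z=\nu+1-q_z^2,\qquad \mu_z=\frac{\gamma_zu_z}{2q_z},\qquad \mu_{\rm c}=\frac{5\sqrt5}{12\pi}(1+\nu).$$
If $\alpha=\pi/2$ and $\mu\le\mu_{\rm c}$, set $\mathsf L_\infty=\log(1+1/\nu)$. Otherwise let $z$ be the largest solution of $\mu_z=\mu$, which exists by Lemma 1, and set
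$$\mathsf L_\infty=\frac{2\omega_z}{\pi\mu}\Big(1-\frac{\arctan z}{z}\Big)+\log\frac{u_z}{\nu}-\frac{2q_z(1-q_z)}{u_z}.\tag{2}$$

**Theorem 2.** *Assume (1).*

*(a) $\mathsf L_1\to\mathsf L_\infty$.*

*(b) $\liminf\mathsf L_2\ge\mathsf L_\infty$. If $z\ge3$, then $\mathsf L_2\to\mathsf L_\infty$. This condition holds whenever $\mu\ge(2\nu+\sin^2\alpha)/\sin^3\alpha$.*

*(c) For $p=1$, and for $p=2$ with $z\ge3$,*
$$\nu(e^{\mathsf L_\infty}-1)\le\liminf\mathsf E_p\le\limsup\mathsf E_p\le\frac{\mathsf L_\infty}{\log(1+1/\nu)}.$$

**Theorem 3.** *Assume (1) and $\alpha=\pi/2$.*

*(a) If $\mu\le\mu_{\rm c}$, then $\mathsf E_1\to1$ and $\mathsf E_2\to1$.*

*(b) If $\mu>\mu_{\rm c}$, then $\limsup\mathsf E_1<1$.*

*(c) If $\mu>(1+\nu)/\pi$, then $\limsup\mathsf E_2<1$.*

*Proof.* See Appendix B.

**Remark 1.** The zero estimate has worst-case error $1$. In units of $(1+\nu)nr\theta$, the number of measurements needed to beat it is $0.2965\ldots$ for positive semidefinite matrices. For general matrices it lies between $0.593$ and $0.637$.

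## IV. How to Find the Least Favorable Motion

Measure time in units of $1/\theta$ frames. A *spectrum* is a nonzero, even, continuous, compactly supported $S\ge0$ with
$$\int S\le\sin^2\alpha,\qquad\int\omega^2S\le1.\tag{3}$$
These constraints express the accuracy of the prior and the speed limit. For $0\le b\le2/\nu$, define
$$\psi(b)=\max_{0\le q\le1}\Big\{\log\Big(1+\frac{1-q^2}{\nu}\Big)-b(1-q)\Big\},\qquad \Phi(S,b)=\psi(b)+\frac1\mu\int\log(1+\mu bS).$$
The maximizing $q$ solves $b=2q/(\nu+1-q^2)$. Water-filling under (3) gives the family
$$S_z=\frac1{\gamma_z}\Big(\frac1{\lambda_z}-1\Big)_+,\qquad\lambda_z(\omega)=\frac{1+z^2\omega^2/\omega_z^2}{1+z^2}.$$

**Lemma 1.** *The spectrum $S_z$ satisfies (3) with equalities, and*
$$\int\frac{S_z}{1+\gamma_zS_z}=1-q_z,\qquad\int\log(1+\gamma_zS_z)=\frac{2\omega_z}{\pi}\Big(1-\frac{\arctan z}z\Big).$$
*As $z\to\infty$, $\mu_z\to\infty$. As $z\to0$, $\gamma_z\to0$, and $\mu_z$ tends to $\mu_{\rm c}$ if $\alpha=\pi/2$ and to $0$ otherwise.*

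**Lemma 2.** *For a spectrum $S$, let $\kappa(b)=1-\int S/(1+\mu bS)$. On $(0,2/\nu]$, $\partial_b\Phi(S,b)$ has the sign of the strictly increasing function*
$$\sigma(b)=b\,\frac{\nu+1-\kappa(b)^2}{2\kappa(b)}-1.$$

*Proof.* See Appendix A.

The theorems follow by matching the next two bounds, both under (1).

**Proposition 1.** *For every spectrum $S$ and $p\in\{1,2\}$, $\liminf\mathsf L_p\ge\min_b\Phi(S,b)$.*

**Proposition 2.** *Let $q\in(0,1)$, $u=\nu+1-q^2$ and $b=2q/u$. Suppose that $\gamma:=\mu b$ equals $\gamma_z$ for some $z>0$, and that one of the following holds:*

*(i) $p=1$;*

*(ii) $q=q_z$ and $z\ge3$;*

*(iii) $q<(\pi\gamma/2)/(1+8\gamma/\pi)$.*

*Then $\limsup\mathsf L_p\le\Phi(S_z,b)$ and $\limsup\mathsf E_p\le\Phi(S_z,b)/\log(1+1/\nu)$.*

*Proof.* See Appendices D and E.

## V. Numerical Values

The table evaluates (2) for $\alpha=\pi/2$, in the limit $\nu\to0$ with $z$ fixed. The last row is the geometric mean of the squared error. The columns with $z\ge3$ apply to both classes.

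| $z$ | $0^+$ | 1 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\mu$ | 0.297 | 0.441 | 0.676 | 1.10 | 3.28 | 10.3 |
| $\nu e^{\mathsf L_\infty}$ | 1 | 0.98 | 0.80 | 0.44 | 0.060 | 0.006 |

In this limit, the formula for general matrices is thus exact whenever it gives an error below $0.8$. If we next let $z\to\infty$, then $\nu e^{\mathsf L_\infty}\sim8e^2/(9\pi^2\mu^2)$ for every $\alpha$. At high accuracy the speed limit determines the cost, and the fixed prior drops out.

## VI. Related Works and Key Differences

The papers [1], [2] analyze one matrix and one convex program. We treat the whole sequence and optimize over all causal procedures.

Xu and Davenport [3] bound the error of a locally weighted estimator when one factor is fixed and the other performs a random walk. Chen, Yang and Yao [4] obtain rates for matrices that vary smoothly in time. Subspace tracking from incomplete vectors is studied in [5], [6]. The key differences are the following.

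- We restrict the motion of the subspaces only, so consecutive matrices may be far apart.
- We obtain limits with matching constants.
- We cover errors of order one, where the rank constraint cannot be linearized.

For a fixed matrix, weak-recovery transitions are known in spiked models [18], and a Bayesian phase diagram for matrix sensing is given in [17]. We know of no earlier exact threshold for worst-case subspace motion.

Several ingredients are borrowed. Least favorable Gaussian priors go back to Pinsker [11], and the link between causal error and information to Duncan [21] and, in minimax form, No and Weissman [12]. Lemma 3 and its telescoping use follow Reeves and Pfister [13]. Replacing measurements by Gaussian channels is in the spirit of [14]. Appendix D uses a discrete form of adaptive interpolation [15] and overlap concentration [16]. The spectrum at the threshold is Epanechnikov's kernel [19].

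The additional difficulty here is variation in time, of both the motion and the effective noise level. Lemmas 5 and 6 control it.

## VII. Useful Lemmas

**Lemma 3.** *Let $X$ be a random vector with norm at most one and covariance $\Sigma$. Put $Z=X-\mathbb EX$, $v=\mathrm{tr}\,\Sigma$ and $\delta=\|\Sigma\|_F^2+\mathrm{Var}\|Z\|^2$. Let $(A,y)$ and $(A',y')$ be two Gaussian measurements of $X$ with noise variance $\nu$. For every $\epsilon>0$,*
$$0\le\log(1+v/\nu)-2I(X;y\mid A)\le\epsilon+c_\epsilon\sqrt\delta,\qquad \delta\le c\sqrt{I(y;y'\mid A,A')}.$$
*The constants depend only on $\nu$ and $\epsilon$.*

**Lemma 4.** *Put $\mathcal I(x)=2I(x;x+G)$. Then $|\sqrt{\mathcal I(x)}-\sqrt{\mathcal I(x')}|\le(\mathbb E\|x-x'\|^2)^{1/2}$.*

**Lemma 5.** *Let $\mathbf C\succeq0$ be a $W\times W$ circulant matrix with eigenvalues $c_j$. Let $\mathbf B\succeq0$ be block diagonal, and let $b_{t,1},\dots,b_{t,r}$ be the eigenvalues of its $t$th block of size $r$. Then*
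$$\log\det\big(\mathrm I+\mathbf B(\mathbf C\otimes\mathrm I_r)\big)\ge\frac1W\sum_{t,k,j}\log(1+b_{t,k}c_j).$$

**Lemma 6.** *Fix $z$, and put $\gamma=\gamma_z$ and $\Omega=\omega_z\sqrt{1+z^{-2}}$. Let $1/h$ be an integer, $K=h^{-3}$ and $L=Kh$. Let $R$ be the Gram matrix of $[Z_1,\dots,Z_K]$, where each $Z_k$ has $r$ columns, $\|Z_k\|\le\sin\alpha$ and $\|Z_{k+1}-Z_k\|\le h$. Put $E=R(\mathrm I+\gamma hR)^{-1}$, with diagonal blocks $E_{kk}$. Uniformly as $h\to0$,*
$$\frac{\log\det(\mathrm I+\gamma hR)}{rL}\le\int\log(1+\gamma S_z)-\frac{\pi\gamma^2}{4\Omega}\cdot\frac1{rK}\sum_k\|E_{kk}-(1-q_z)\mathrm I\|_F^2+o(1).$$

*Proof.* See Appendix C.

## VIII. Conclusion

In the regime (1), order $nr\theta$ measurements per frame suffice to track a low-rank matrix. Formula (2) gives the optimal logarithmic risk for positive semidefinite matrices, and for general matrices when $z\ge3$. We leave open the general class for $z<3$, the exact mean squared error above the threshold, the exactly noiseless model, growing rank, and efficient optimal trackers.

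## References

[1] S. Daei, A. Amini and F. Haddadi, "Optimal weighted low-rank matrix recovery with subspace prior information," arXiv:1809.10356, 2018.

[2] A. Eftekhari, D. Yang and M. B. Wakin, "Weighted matrix completion and recovery with prior subspace information," *IEEE Trans. Inf. Theory*, 2018.

[3] L. Xu and M. A. Davenport, "Dynamic matrix recovery from incomplete observations under an exact low-rank constraint," *NIPS*, 2016.

[4] Z. Chen, Y. Yang and F. Yao, "Dynamic matrix recovery," arXiv:2305.10524, 2023.

[5] L. Balzano, R. Nowak and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," arXiv:1006.4046, 2010.

[6] P. Narayanamurthy, V. Daneshpajooh and N. Vaswani, "Provable subspace tracking from missing data and matrix completion," arXiv:1810.03051, 2018.

[7] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020; arXiv:2005.11273.

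[8] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[9] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[10] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *ISIT*, 2018.

[11] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, 1980.

[12] A. No and T. Weissman, "Minimax filtering regret via relations between information and estimation," *IEEE Trans. Inf. Theory*, 2014.

[13] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[14] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, 2010.

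[15] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[16] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Inf. Inference*, 2021.

[17] C. Schülke, P. Schniter and L. Zdeborová, "Phase diagram of matrix compressed sensing," *Phys. Rev. E*, 2016.

[18] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[19] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, 1969.

[20] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[21] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* With $x=\omega/\omega_z$, we have $\gamma_zS_z=z^2(1-x^2)_+/(1+z^2x^2)$. Its integrals over $[0,1]$ against $1$ and $x^2$ are $f_z$ and $g_z$. In particular, both are positive and increasing. The four identities follow by direct integration, and they give $0<q_z<1$.

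As $z\to\infty$, $\gamma_z\to\infty$ and $u_z\ge\nu$. As $z\to0$, $f_z=\frac23z^2-\frac2{15}z^4+O(z^6)$. Hence $\gamma_z\sim2\sqrt5z^2/(3\pi\sin^3\alpha)$ and $q_z=\cos^2\alpha+\frac45z^2\sin^2\alpha+O(z^4)$. The limits follow. ∎

*Lemma 2.* Let $q(b)$ be the maximizer in $\psi$. Then $\partial_b\Phi=q(b)-\kappa(b)$, which has the sign of $\sigma$ because $q\mapsto2q/(\nu+1-q^2)$ is increasing. With $\eta=1-\kappa$,
$$2\sigma+2=\nu\,\frac b\kappa+(1+\kappa)\,\frac b{1/\eta-1}.$$
The function $\kappa$ is nonnegative, concave and strictly increasing. Cauchy–Schwarz gives $2\eta'^2\le\eta\eta''$, so $1/\eta-1$ is also nonnegative and concave. Both ratios are therefore positive and nondecreasing, and $\sigma$ is strictly increasing. ∎

### B. Proof of Theorems 2 and 3

Jensen's inequality gives $\mathsf E_p\ge\nu(e^{\mathsf L_p}-1)$. The zero estimate gives $\mathsf E_p\le1$ and $\mathsf L_p\le\psi(0)=\log(1+1/\nu)$.

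Suppose $\alpha=\pi/2$ and $\mu\le\mu_{\rm c}$. Take $S=\frac{3\pi}{2\sqrt5}(1-\omega^2/5)_+$. Then $\int S=\int\omega^2S=1$ and $\int S^2=6\pi/(5\sqrt5)$. Since $\kappa(b)\sim\mu b\int S^2$, we get $\sigma(0^+)=\mu_{\rm c}/\mu-1\ge0$. So $\Phi(S,\cdot)$ is minimized at $0$, and Proposition 1 proves all claims in this case.

Otherwise take the $z$ in (2) and $b=2q_z/u_z=\gamma_z/\mu$. For $S_z$, Lemma 1 gives $\kappa(b)=q_z$, so $\sigma(b)=0$. Thus
$$\min_{b'}\Phi(S_z,b')=\Phi(S_z,b)=\mathsf L_\infty<\psi(0).$$
Proposition 1 and cases (i) and (ii) of Proposition 2 give the limits and bounds in Theorem 2, and Theorem 3(b).

At $z=3$ we have $f_3=3.163\ldots$, $\gamma_3\sin^3\alpha<3.2$ and $1-q_3<0.19\sin^2\alpha$. Therefore $\mu_3\le(2\nu+\sin^2\alpha)/\sin^3\alpha$. Continuity of $\mu_z$ gives the sufficient condition in Theorem 2(b).

Finally let $\alpha=\pi/2$ and $\mu>(1+\nu)/\pi$, so that $\mu>\mu_{\rm c}$. Take $z$ small, $b=\gamma_z/\mu$ and $q=q(b)$. Then $q\le\gamma_z(1+\nu)/(2\mu)$, so (iii) holds. For $S_z$ we have $\sigma(b)=\mu_z/\mu-1<0$, hence $\Phi(S_z,b)<\psi(0)$. This proves Theorem 3(c). ∎

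### C. Proof of Lemmas 3–6

*Lemma 3.* Center the measurements, so that $y=\langle A,Z\rangle+\sqrt\nu\,\xi$. Let $\phi_A$ be the density of $y$ given $A$, and $\phi$ the $N(0,\nu+v)$ density. The difference in the first claim equals $2\,\mathbb E\,\mathrm{KL}(\phi_A\|\phi)\ge0$.

Let $Z'$ be an independent copy of $Z$. By Plancherel's identity, $\mathbb E\|\phi_A-\phi\|_2^2$ equals
$$\frac1{2\pi}\int_{\mathbb R}e^{-\nu\tau^2}\,\mathbb E\Big[e^{-\tau^2\|Z-Z'\|^2/2}-2e^{-\tau^2(v+\|Z\|^2)/2}+e^{-\tau^2v}\Big]d\tau.$$
This is $O(\sqrt\delta)$, because $\|Z\|^2-v$ and $\langle Z,Z'\rangle$ have second moments at most $\delta$.

Write the divergence with the integrand $\phi_A\log(\phi_A/\phi)-\phi_A+\phi$. For $|y|\le a$, this is at most $(\phi_A-\phi)^2/\phi$, which contributes $O(e^{a^2/(2\nu)}\sqrt\delta)$. For $|y|>a$, it is at most $c(1+y^2)\phi_A+\phi$, since $\phi_A\le(2\pi\nu)^{-1/2}$. Bounded fourth moments make this contribution $O(a^{-2})$. Choosing $a$ large proves the first claim.

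The quantity $I(y;y'\mid A,A')$ is the divergence between the joint law of the two measurements and the product of their laws. Under these two laws, the expectations of $y^2y'^2+yy'\langle A,\Sigma A'\rangle$ differ by exactly $\delta$, and its second moments are bounded. By Cauchy–Schwarz, $\delta$ is at most a constant times the Hellinger distance, whose square is at most the divergence. ∎

*Lemma 4.* For $0<s<1$, $x+G$ is the sum of $x'+\sqrt{1-s}\,G_1$ and $x-x'+\sqrt s\,G_2$. Data processing, subadditivity and concavity in the signal-to-noise ratio give
$$\mathcal I(x)\le\frac{\mathcal I(x')}{1-s}+\frac{\mathbb E\|x-x'\|^2}s.$$
Optimize over $s$, and exchange $x$ and $x'$. ∎

*Lemma 5.* By continuity, assume $\mathbf B\succ0$. Put $A=\mathbf B^{-1}$ and $A'=\mathbf C\otimes\mathrm I_r$. The Golden–Thompson inequality [20] gives
$$\mathrm{tr}\,e^{-\tau(A+A')}\le\mathrm{tr}\big(e^{-\tau A}e^{-\tau A'}\big)=\frac1W\sum_{t,k,j}e^{-\tau(1/b_{t,k}+c_j)}.$$
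The equality holds because $e^{-\tau\mathbf C}$ has constant diagonal. Insert this in $\log x=\int_0^\infty(e^{-\tau}-e^{-\tau x})\,d\tau/\tau$, and subtract $\log\det A$. ∎

*Lemma 6.* Let $\Delta$ be the Laplacian of the cycle on $K$ vertices. Put
$$\Lambda=\lambda_z(\Delta^{1/2}/h)\otimes\mathrm I_r,\qquad N=\min(\mathrm I,\Lambda),\qquad P=(\mathrm I+\gamma hR)^{-1}.$$
The eigenvalues of $\Delta^{1/2}/h$ are $(2/h)|\sin(\pi j/K)|$. Hence $(rL)^{-1}\mathrm{tr}\,F(\Lambda)\to\int F(\lambda_z)$ for continuous $F$ with $F(\lambda)=O(1/\lambda)$. The diagonal blocks of $F(\Lambda)$ are equal and scalar.

We have $\mathrm{tr}\,R\le rK\sin^2\alpha$ and $\mathrm{tr}((\Delta\otimes\mathrm I)R)\le rKh^2+4r$. By Lemma 1,
$$\frac{\gamma h}{rL}\mathrm{tr}(\Lambda R)\le\gamma\int\lambda_zS_z+o(1)=\int(1-\lambda_z)_++o(1)=\frac{\mathrm{tr}(\mathrm I-N)}{rL}+o(1).$$
Now write
$$\log\det(\mathrm I+\gamma hR)=-\log\det N+\gamma h\,\mathrm{tr}(\Lambda R)-\mathrm{tr}(\mathrm I-N)-\mathcal D,$$
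$$\mathcal D=\big[\mathrm{tr}(NP^{-1}-\mathrm I)-\log\det(NP^{-1})\big]+\gamma h\,\mathrm{tr}((\Lambda-N)R).$$
Since $-(rL)^{-1}\log\det N\to\int\log(1+\gamma S_z)$, it remains to bound $\mathcal D$ from below.

The bracket is a Bregman divergence of $-\log\det$, which is $1$-strongly convex on matrices between $0$ and $\mathrm I$. So it is at least $\frac12\|N-P\|_F^2$. Moreover, $\gamma hR\succeq(\mathrm I-P)^2$ and $(\Lambda-N)^{1/2}(\mathrm I-N)=0$. With $H=\frac12\mathrm I+\Lambda-N$, these facts give
$$\mathcal D\ge\|H^{1/2}(N-P)\|_F^2.$$
Write $N-P=H^{-1/2}\cdot H^{1/2}(N-P)$ and apply Cauchy–Schwarz to each diagonal block:
$$\sum_k\|(N-P)_{kk}\|_F^2\le\|(H^{-1})_{11}\|\,\mathcal D.$$
Since $H\succeq\frac12\max(\mathrm I,\Lambda)$ and $\lambda_z\ge\omega^2/\Omega^2$, we have $\|(H^{-1})_{11}\|\le h(4\Omega/\pi+o(1))$. Finally, $\mathrm I-P=\gamma hE$, $\|E_{kk}\|\le1$, and $(\mathrm I-N)_{kk}=\gamma h(1-q_z+o(1))\mathrm I$. Substitution proves the lemma. ∎

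### D. Proof of Proposition 1

Projecting onto the Frobenius unit ball cannot increase the loss, so assume $\|\widehat X_t\|_F\le1$. By scaling $S$ and using continuity, assume that (3) is strict. Mutual informations are conditional on the sensing matrices.

**Step 1: A random motion.** Fix a large $L$. Put $W=\lceil L/\theta\rceil$ and $s_j=S(2\pi j/L)$. Choose vectors $e_1,\dots,e_W\in\mathbb R^d$, with $d$ depending only on $S$ and $L$, such that
$$\mathbf C_{tt'}:=e_t^\top e_{t'}=\frac1L\sum_js_j\cos\frac{2\pi j(t-t')}W.$$
For large $L$, $\|e_t\|=\sin\beta$ with $\beta\le\alpha$, and $\|e_{t+1}-e_t\|\le c\theta$ with $c<1$.

Let $F_t=e_t\otimes\mathrm I_r$ and $D=dr$. Fix an orthonormal $r$-frame $U^0$ in $\widetilde{\mathcal U}$, and draw a uniform orthonormal $D$-frame $O^u$ in $\widetilde{\mathcal U}^\perp$. Then
$$U_t=\cos\beta\,U^0+O^uF_t$$
has orthonormal columns and is admissible for large $n$.

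For $p=1$, put $V_t=U_t$ and $O=O^u$. For $p=2$, construct $V_t$ from an independent $O^v$, and let $O$ be the vertical stack of $O^u/\sqrt2$ and $O^v/\sqrt2$. In both cases $O$ has orthonormal columns in dimension $n_0=p(n-r')$. Set $X_t=r^{-1/2}U_tV_t^\top$. This block of frames has $M=mW\asymp n$ measurements.

Fill the horizon with independent blocks, separated by $\lceil\pi/\theta\rceil+1$ frames with $X_t=0$. In a gap, decrease $\beta$ to zero and then increase it with the next $O$. The whole sequence lies in $\mathcal X_p$, and the blocks occupy a fraction $L/(L+\pi)+o(1)$ of it.

**Step 2: The loss dominates the information.** Condition on earlier blocks and on the tracker's randomness. Given $X_t$ and $\widehat X_{t-1}$, the residuals $y_{t,i}-\langle A_{t,i},\widehat X_{t-1}\rangle$ are independent $N(0,\nu+a)$, where $a=\|X_t-\widehat X_{t-1}\|_F^2\le4$.

Rounding $a$ up to a multiple of $1/m$ gives a variable of entropy at most $\log(4m+1)$. The Gaussian entropy bound then gives
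$$2I(O;y_t\mid\text{past})\le m\,\mathbb E\log(1+a/\nu)+O(\log m).$$
Also $\|X_t-X_{t-1}\|_F\le2\theta$, and the first frame carries information $O(m)$. So the average loss in a block is at least $2I(O;y)/M-o(1)$.

**Step 3: Concentration.** Number the measurements $1,\dots,M$. Let $I_a(\Gamma)$ be the information about $O$ in measurements $a+1,\dots,M$ together with $Y=O\Gamma^{1/2}+G$. For these data let $\widehat O$ be the posterior mean, and put $\mathcal Q_a(\Gamma)=\mathbb E\,\widehat O^\top\widehat O$. Then $2\nabla I_a=\mathrm I-\mathcal Q_a$.

Fix $\mathcal K=\{\epsilon\mathrm I\preceq\Gamma\preceq c'\mathrm I\}$. Call a quantity *negligible* if its expected absolute value, integrated over $\Gamma/n\in\mathcal K$, tends to zero uniformly in $a$.

Fix a unit vector $v$. Put $x=Ov$ and $\varphi(\Gamma)=v^\top\mathcal Q_a(\Gamma)v\in[0,1]$. Translating the domain gives
$$\int_{\mathcal K}\big[\varphi(n\Gamma+\tau vv^\top)-\varphi(n\Gamma)\big]d\Gamma=O(\tau/n).\tag{4}$$
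Dividing by $\tau$ and letting $\tau\to0$ shows that $\|\mathrm{Cov}(x\mid\text{data})\|_F^2$ is negligible.

Now observe also $w_s=sx+\mathsf B_s$, where $\mathsf B$ is a Brownian motion. Define
$$\mathcal F_s=\log\mathbb E_{O'}\exp\Big(-\frac1{2\nu}\sum_{l>a}\rho_l(O')^2+\langle Y,O'\Gamma^{1/2}\rangle+w_s^\top O'v-\frac s2\Big).$$
Here $O'$ follows the prior, and $\rho_l(O')$ is its residual on measurement $l$.

Rotations act transitively on the support of the prior and preserve the Gaussian laws. Hence $\mathbb E[\mathcal F_s\mid O]$ is constant. Apply the Gaussian Poincaré inequality given $O$. A posterior sample has the same joint law with the data as $O$, so its residuals have mean square $\nu$. Each measurement therefore contributes at most $1+4/\nu$ to the expected squared gradient. The linear observations contribute at most $\mathrm{tr}\,\Gamma+s$. Thus $\mathrm{Var}\,\mathcal F_s=O(n)$ for $s\le n$.

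Let $\hat x_s$ be the posterior mean of $x$. Itô's formula and the innovations representation give
$$\mathcal F_\tau-\mathcal F_0=\frac12\int_0^\tau\|\hat x_s\|^2ds+\text{a martingale of variance at most }\tau.$$
For $s\le\tau$, we have $\mathbb E\|\hat x_s-\hat x_0\|^2\le\varphi(\Gamma+\tau vv^\top)-\varphi(\Gamma)$. Take $\tau=n^{3/4}$ and use (4). It follows that $\|\hat x_0\|^2-\varphi(\Gamma)$ is negligible. By polarization, so is $\|\widehat O^\top\widehat O-\mathcal Q_a\|$.

Let primes now denote two independent posterior samples. For independent vectors of norm at most one, the variance of their inner product is at most the sum of the norms of their covariances. Hence the entries of $U_t'^\top U_t''$ and $V_t'^\top V_t''$ have negligible posterior variance, uniformly in $t$. So does
$$\langle X_t',X_t''\rangle=\frac1r\langle U_t'^\top U_t'',V_t'^\top V_t''\rangle\le\frac1r\Big\|\frac{U_t'^\top U_t''+V_t'^\top V_t''}2\Big\|_F^2=\frac1r\|Q_t(O'^\top O'')\|_F^2,$$
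where $Q_t(\mathcal Q)=\cos^2\beta\,\mathrm I+F_t^\top\mathcal QF_t$.

Apply Lemma 3 to the posterior of $X_t$. Since $\|X_t\|_F=1$, its total variance is one minus the posterior mean of $\langle X_t',X_t''\rangle$, and $\delta\le2\,\mathrm{Var}\langle X_t',X_t''\rangle$. If measurement $a$ belongs to frame $t$, we obtain
$$2I_{a-1}(\Gamma)-2I_a(\Gamma)\ge\ell_t(\mathcal Q_a(\Gamma))-\text{negligible},\qquad\ell_t(\mathcal Q)=\log\Big(1+\frac{1-\|Q_t(\mathcal Q)\|_F^2/r}\nu\Big).\tag{5}$$

**Step 4: Replacing the measurements.** Draw $\Gamma_0/n$ uniformly from $\{\epsilon\mathrm I\preceq\Gamma\preceq2\epsilon\mathrm I\}$. Define
$$\Gamma_a=\Gamma_{a-1}-\nabla\ell_t(\mathcal Q_a(\Gamma_{a-1}))=\Gamma_{a-1}+\tfrac1rF_tB_aF_t^\top,\qquad B_a=\frac{2Q}{\nu+1-\|Q\|_F^2/r},$$
where $Q=Q_t(\mathcal Q_a(\Gamma_{a-1}))$. Since $0\preceq B_a\preceq(2/\nu)\mathrm I$, all $\Gamma_a/n$ lie in $\mathcal K$ for a suitable constant $c'$.

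Both $\ell_t$ and $I_a$ are concave. The Jacobian of $\Gamma_{a-1}\mapsto\Gamma_a$ is therefore $\mathrm I+H_1H_2$ with $H_1,H_2\succeq0$, and its determinant is at least one. Differences of the map have the same form with averaged Hessians, so it is injective. The densities of $\Gamma_a/n$ are thus uniformly bounded. Consequently, the error in (5) at $\Gamma_{a-1}$ has expectation $o(1)$.

Concavity of $I_a$ also gives $2I_a(\Gamma_a)-2I_a(\Gamma_{a-1})\le r^{-1}\mathrm{tr}\,B_a(\mathrm I-Q)$. Subtract this from (5) and sum over $a$:
$$2I(O;y)+2\epsilon nD\ge\mathbb E\Big[2I_M(\Gamma_M)+\sum_a\Psi(B_a)\Big]-o(n).\tag{6}$$
Here we used $2I_0(\Gamma_0)\le2I(O;y)+\mathrm{tr}\,\Gamma_0$, and
$$\Psi(B)=\max_{0\preceq Q\preceq\mathrm I}\Big\{\log\Big(1+\frac{1-\|Q\|_F^2/r}\nu\Big)-\frac1r\mathrm{tr}\,B(\mathrm I-Q)\Big\}.$$
The $Q$ defining $B_a$ attains this maximum, being a stationary point of a concave function.

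**Step 5: Removing the dependence on time.** Let $\bar B_t$ be the average of the $B_a$ in frame $t$, with eigenvalues $b_{t,k}$. The function $\Psi$ is convex. Choosing $Q$ diagonal in an eigenbasis of $\bar B_t$ and using concavity of the logarithm gives
$$\sum_a\Psi(B_a)\ge m\sum_t\Psi(\bar B_t)\ge\frac mr\sum_{t,k}\psi(b_{t,k}).$$
Gram–Schmidt couples $O$ to a matrix of independent $N(0,1/n_0)$ entries with mean squared distance $o(1)$. By Lemma 4,
$$2I_M(\Gamma_M)\ge n_0\log\det\Big(\mathrm I+\frac m{rn_0}\mathrm{diag}(\bar B_t)(\mathbf C\otimes\mathrm I_r)\Big)-o(n).$$
The nonzero eigenvalues of $\mathbf C$ are the nonzero $Ws_j/L$, and $mW/(rn_0L)\to\mu$. Apply Lemma 5 in (6), and let $n\to\infty$ and then $\epsilon\to0$:
$$\liminf\frac{2I(O;y)}M\ge\min_b\Big\{\psi(b)+\frac1{\mu L}\sum_j\log(1+\mu bs_j)\Big\}.$$
As $L\to\infty$, the Riemann sums converge uniformly in $b$. Steps 1 and 2 complete the proof. ∎

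### E. Proof of Proposition 2

**Step 1: The information dominates the loss.** For fixed $n$, the class is compact. The risk functions of randomized trackers with values in the unit ball form a convex, equicontinuous family. By the minimax theorem on finite nets, it suffices to bound the Bayes risks uniformly over finitely supported priors.

Let $v_{t,i}$ be the total posterior variance of $X_t$ just before measurement $(t,i)$, and let $I_{t,i}$ be the information that this measurement adds. We allow a fictitious measurement $(t,m+1)$. By exchangeability,
$$I_{t,i}-I_{t,i+1}=I(y_{t,i};y_{t,i+1}\mid\text{past},A_{t,i},A_{t,i+1})\ge0.$$
These differences sum to at most $\frac12\log(1+1/\nu)$ in each frame. Since $m\to\infty$, Lemma 3 gives, uniformly in $t$ and in the prior,
$$\frac1m\sum_{i=1}^m\mathbb E\log(1+v_{t,i}/\nu)\le\frac2m\sum_{i=1}^mI_{t,i}+o(1).$$
Use the posterior mean as $\widehat X_t$. The variances $v_{t,i}$ form a supermartingale in $i$. By Jensen's inequality, the average logarithmic loss is at most $2I(X;y)/(mT)+o(1)$.

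Since $v\log(1+1/\nu)\le\log(1+v/\nu)$ on $[0,1]$, the same bound divided by $\log(1+1/\nu)$ holds for squared error. It remains to bound $I(X;y)$.

**Step 2: Passing to an additive channel.** Call $u^{-1/2}X_t+G$ a *unit observation* of frame $t$. Put $J=\lceil\sqrt m\rceil$. Give each frame $J_t$ extra unit observations, with $J_t$ independent and uniform on $\{0,\dots,J-1\}$. Then replace the measurements, one at a time, by unit observations.

At one step, let $v$ be the minimum mean squared error of $X_t$ given all other data, and $v'$ its value after one more unit observation. By Lemma 3, twice the information in the removed measurement is at most
$$\log(1+v/\nu)\le\log(u/\nu)+(\nu+v)/u-1.$$
Twice the information in its replacement is at least $v'/u$. Averaged over $J_t$, the difference $v-v'$ telescopes to at most $1/J$. The extra observations carry information at most $TJ/u$. Hence, with $Y_t=\sqrt{m/u}\,X_t+G_t$,
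$$\frac{2I(X;y)}{mT}\le\log\frac u\nu+\frac\nu u-1+\frac{2I(X;Y)}{mT}+o(1).\tag{7}$$

**Step 3: Reduction to Gaussian rows.** Fix $h,K,L$ as in Lemma 6. Split time into blocks of $K$ cells, each of $\lfloor h/\theta\rfloor$ frames. A block has $W\sim L/\theta$ frames, and $mW\sim\mu pnrL$. Information is subadditive over blocks. The incomplete last block is negligible because $T\theta\to\infty$. So we consider one block.

Freeze the aligned bases at the start of each cell, and collect them in $\mathbf U\in\mathbb R^{n\times Kr}$, and likewise in $\mathbf V$. Up to rotations of $\widetilde{\mathcal U}^\perp$, the columns of $\mathbf U$ lie in a fixed space of dimension $r'+Kr$. The orbits that occur therefore have an $h$-net of size $e^{O(r')}$.

Move $\mathbf U$ and $\mathbf V$ to nearby points on orbits of their nets, and move each core to a fixed $h$-net of allowed cores. Altogether, each $X_t$ changes by $O(h)$. By Lemma 4, $2I/(mW)$ changes by $O(h)$. The net indices have entropy $O(r'+W)=o(n)$, so we may condition on them.

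Now the cores, the component $\mathbf U^\parallel$ in $\widetilde{\mathcal U}$, and the Gram matrix $R^u$ of $\mathbf U-\mathbf U^\parallel$ are fixed. Information is concave in the prior and invariant under rotations. It can only increase if we apply a uniform rotation that fixes $\mathbf U^\parallel$. For $p=2$, do this independently for $\mathbf V$.

Thus we may take $\mathbf U=O_0A^u+O_1(R^u)^{1/2}$, where $A^u$ is fixed, $[O_0,O_1]$ is a uniform frame with at most $2Kr$ columns, and $O_0$ is known. By Gram–Schmidt and Lemma 4, replacing this frame by $n^{-1/2}[G_0,G_1]$, with $G_0$ known, changes the information by $o(n)$.

The rows of $\sqrt n\,\mathbf U$, or of $\sqrt n\,[\mathbf U,\mathbf V]$ when $p=2$, are now independent Gaussian vectors. Frames with the same cell and core merge into one observation.

Along any sequence of priors, pass to a subsequence on which the matrices $A^u,R^u,A^v,R^v$ and the frequencies of the cores in each cell converge. Lemma 4 lets us replace them by their limits. Theorem 1 then applies.

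**Step 4: Evaluating the bound.** Use Theorem 1 at $\Gamma=\gamma h\mathrm I$. The error covariance for the columns is $E^u=R^u(\mathrm I+\gamma hR^u)^{-1}$. Put $Q_k^u=\mathrm I-E^u_{kk}$ and $\Delta_k^u=Q_k^u-q\mathrm I$, and similarly for the rows. For $p=1$ the two sets of quantities coincide.

A frame in cell $k$ with core $C$ contributes $m/(urn)$ times
$$\begin{aligned}\|C\|_F^2-\mathrm{tr}(C^\top Q_k^uCQ_k^v)&=(1-q)^2\|C\|_F^2+q\,\mathrm{tr}(CC^\top E^u_{kk}+C^\top CE^v_{kk})-\mathrm{tr}(C^\top\Delta_k^uC\Delta_k^v)\\&\le r(1-q)^2+q\,\mathrm{tr}(E^u_{kk}+E^v_{kk})-\mathrm{tr}(C^\top\Delta_k^uC\Delta_k^v).\end{aligned}$$
Because $\gamma=2\mu q/u$, the terms linear in $E^u$ and $E^v$ cancel $-\langle\Gamma,\Sigma-Q\rangle$. Also,
$$\log(u/\nu)+\nu/u-1+(1-q)^2/u=\psi(b).$$
By (7), $\limsup2I(X;y)/(mT)$ is at most the supremum, over the limiting parameters, of
$$\psi(b)+\frac{\log\det(\mathrm I+\gamma hR^u)+\log\det(\mathrm I+\gamma hR^v)}{2\mu rL}+\frac\rho u+O(h).\tag{8}$$
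Here
$$\rho=\frac1{rK}\sum_k\max_C\big[-\mathrm{tr}(C^\top\Delta_k^uC\Delta_k^v)\big],$$
with the maximum taken over allowed cores. By Lemma 6, the first two terms of (8) sum to at most $\Phi(S_z,b)+o(1)$ as $h\to0$.

**Step 5: The remainder.**

In case (i), $C\succeq0$ and $\Delta_k^u=\Delta_k^v$. The trace equals $\|C^{1/2}\Delta_k^uC^{1/2}\|_F^2$, so $\rho\le0$.

In case (ii), use $\rho\le(2rK)^{-1}\sum_k(\|\Delta_k^u\|_F^2+\|\Delta_k^v\|_F^2)$. Since $q=q_z$, the negative term in Lemma 6 absorbs $\rho/u$ if $\pi\gamma^2/(4\Omega)\ge\mu/u$. This is equivalent to $\pi\gamma q\ge2\Omega$. For $z\ge3$,
$$\pi\gamma q\ge\omega_z(f_z-\tfrac23)>2.4\,\omega_z>2\Omega.$$

In case (iii), consider a cell $k$ at least $\pi/(2h)$ cells from both ends of the block, and fix a unit vector $v\in\mathbb R^r$. Let $x_l$ be the part of a Gaussian row that belongs to the basis $U$ in cell $l$. Put $w_l=\cos(h(l-k))$ for $h|l-k|\le\pi/2$, and $w_l=0$ otherwise.

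By Section II-A, each $v^\top x_l$ has variance one, and its covariance with $v^\top x_k$ is at least $w_l$ whenever $w_l>0$. Estimate $v^\top x_k$ linearly from $\sum_lw_lv^\top(\sqrt{\gamma h}\,x_l+G_l)$. This gives
$$v^\top Q_k^uv\ge\frac{\gamma h(\sum_lw_l^2)^2}{\sum_lw_l^2+\gamma h(\sum_lw_l)^2}\ \longrightarrow\ \frac{\pi\gamma/2}{1+8\gamma/\pi}>q\qquad(h\to0).$$
The same bound holds for $Q_k^v$. For small $h$ we therefore have $\Delta_k^u,\Delta_k^v\succeq0$, and the cell contributes nothing positive to $\rho$. The remaining cells contribute $O(1/L)$.

In each case, letting $h\to0$ in (8) bounds $\limsup2I(X;y)/(mT)$ by $\Phi(S_z,b)$, uniformly over priors. Step 1 completes the proof. ∎
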